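# The cost of a pairwise error rate in Bayesian multiple comparisons

Claude

*Autonomous unpublished manuscript*

**Summary.** A Bayesian multiple-comparison rule declares two treatments different when the posterior probability that their means are equal falls below a cut-off. We ask whether such a rule can hold its type I error rate for one named pair, whatever the other means may be, while the same prior estimates all $k$ means well. For normal observations with a known common variance, exchangeable priors and a fixed cut-off of at least 1/2, the answer changes abruptly at the level 1/2. Every level above 1/2 is compatible with a posterior mean whose maximum squared error risk is of order $k$. For every level below 1/2, the least maximum risk is of order $k^3$, up to logarithmic factors. For the limit of Dirichlet process prior we find the calibration exactly to first order: as $k\to\infty$, a worst-case rate of 5% requires a local mass $M$ with $k^{-3}\log(1/M)\to0.502\ldots$.

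*Keywords*: Compound decision problem; Dirichlet process; Improper prior; Least favourable configuration; Local mass; Product partition model

## 1. Introduction

Bush *et al.* (2010) introduced the limit of Dirichlet (LIMDIR) process, whose base measure is a constant $M$, the local mass, times Lebesgue measure. They used one posterior for two purposes: to estimate many normal means and, following Gopalan and Berry (1998), to decide which means are equal. To choose $M$ they matched a pairwise type I error rate, computed as though there were only two treatments. Their data analysis used a rate of 0.05 and a cut-off of 0.5.

The decision about a pair depends on all the observations, so the rate need not survive the addition of further treatments. We ask what it would cost to make it survive, with any exchangeable prior. No multiplicity is involved, since the pair is named in advance. Classical methods face no conflict here: the $z$-test holds any level, and the raw observations have total risk $k$.

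For a Bayes rule the cost is large. Suppose that the common variance is known and the cut-off is at least 1/2. We show that, unless the maximum risk of the posterior mean is within logarithmic factors of $k^3$ or larger, some configuration of the means makes two identical treatments appear different with probability at least $1/2-o(1)$. Both the exponent 3 and the constant 1/2 are sharp. We also compute the limiting worst-case error rate of the LIMDIR rule when $\log(1/M)$ is of order $k^3$.

The closest work on error rates is that of van den Bergh and Dablander (2022), who simulated them for several partition priors with up to 10 treatments. Scott and Berger (2010) and Chang and Berger (2016) studied Bayesian multiplicity adjustment for variable selection and for mutually exclusive alternatives. Lee *et al.* (2014) extended the idea of local mass to other processes. The asymptotic results of Miller and Harrison (2013) and Ascolani (2026) concern clustering under a fixed mixing distribution. Yang (2005) and Leeb and Pötscher (2008) established a conflict between consistent model selection and minimax estimation. That conflict arises when the error probability tends to 0, whereas ours occurs at a fixed level.

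Section 2 treats general exchangeable priors. Section 3 calibrates the local mass, and Section 4 contains conclusions. One longer argument is placed in Appendix A.

## 2. Error rate and risk

We observe $X=\theta+Z$, with $Z$ standard normal in $\mathbf R^k$. A *prior* is a non-zero, permutation-invariant Borel measure $\Pi$ on $\mathbf R^k$, possibly improper, for which

$$\psi(x)=\log\int\exp(\langle x,t\rangle-\|t\|^2/2)\,\Pi(\mathrm dt)$$

is finite for every $x$. The function $\psi$ is smooth, convex and symmetric. Write $\vartheta$ for a posterior draw, $m=\nabla\psi$ for the posterior mean and $T_{ij}(x)=P(\vartheta_i=\vartheta_j\mid x)$. Fix a cut-off $\lambda\in(0,1)$ and define

$$\mathrm{err}(\Pi)=\sup_{\theta:\,\theta_1=\theta_2}P_\theta\{T_{12}(X)<\lambda\},\qquad R(\Pi)=\sup_\theta E_\theta\|m(X)-\theta\|^2 .$$

Let $R_k(a)$ be the infimum of $R(\Pi)$ over priors with $\mathrm{err}(\Pi)\le a$.

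**Theorem 1.** Fix $\lambda\in[1/2,1)$. If $a>1/2$, then $R_k(a)$ is of order $k$. If $0<a<1/2$, then, for an absolute constant $C_0$ and all large $k$,

$$\frac{k^3}{(\log k)^{C_0}}\le R_k(a)\le\{1+o(1)\}\frac{\{\Phi^{-1}(a/2)\}^2}{6}\,k^3 .$$

Every estimator has maximum risk at least $k$, so this follows from theorems 2 and 3 below.

### 2.1. Priors that attain the bounds

Give a partition $s$ with cluster sizes $c_j$ the prior weight $\prod_j w(c_j)(c_j/2\pi)^{1/2}$, where $w(c)>0$, and give its cluster locations Lebesgue measure. The posterior probability of $s$ is proportional to

$$W(s)=w(s)\exp\{-\mathrm{SSE}(s)/2\},\qquad w(s)=\prod_jw(c_j),$$

where SSE is the within-cluster sum of squares. We call the mean of $x$ over a treatment's cluster its *fitted value*. Put $w(0)=1$ and $\rho(c)=\log\{w(c+1)w(c-1)/w(c)^2\}$.

Part (a) of the next lemma is a form of the single-point transfer calculation in Hartigan's clustering method; see Telgarsky and Vattani (2010).

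**Lemma 1.**

(a) Let $s$ place $i$ and $j$ in different clusters $A$ and $B$, of sizes $n_A$ and $n_B$, and put $\Delta=\bar x_B-\bar x_A$. Obtain $s'$ from $s$ by moving $i$ to $B$, and $s''$ by moving $j$ to $A$. Then

$$\log\frac{W(s')W(s'')}{W(s)^2}\ge\frac{\Delta^2}{n_A+n_B}-\Delta(x_j-x_i)+\rho(n_A)+\rho(n_B).\tag{1}$$

For fixed $i$ and $j$, each of the maps $s\mapsto s'$ and $s\mapsto s''$ is at most $k$ to one.

(b) If $s_0$ is the partition into singletons, then $\|m(x)-x\|^2\le2\log\{\sum_sw(s)/w(s_0)\}$.

*Proof.* With $0/0=0$, the updating formula for a sum of squares shows that $2\,\mathrm{SSE}(s)-\mathrm{SSE}(s')-\mathrm{SSE}(s'')$ equals

$$-2\Delta(x_j-x_i)+\left\{\frac{(x_i-\bar x_A)^2}{n_A-1}+\frac{(x_i-\bar x_B)^2}{n_B+1}\right\}+\left\{\frac{(x_j-\bar x_B)^2}{n_B-1}+\frac{(x_j-\bar x_A)^2}{n_A+1}\right\}.$$

By the Cauchy–Schwarz inequality, each term in braces is at least $\Delta^2/(n_A+n_B)$. This gives inequality (1). A move is undone by naming the cluster, possibly empty, from which the treatment came.

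For part (b), $m(x)$ is the posterior mean of the vector of fitted values. Jensen's inequality gives

$$\|m(x)-x\|^2\le E(\mathrm{SSE}\mid x)\le2\log E(e^{\mathrm{SSE}/2}\mid x)=2\log\Big\{\sum_s w(s)\Big/\sum_s W(s)\Big\},$$

and $\sum_sW(s)\ge w(s_0)$. □

**Theorem 2.** Fix $\lambda\in(0,1)$.

(a) Let $d>0$ and $w(c)=\exp(d^2c^3/24+c^2\log k)$. Then $T_{ij}(x)\ge k/(k+1)$ whenever $|x_i-x_j|\le d$. For large $k$, $\mathrm{err}\le2\Phi(-d/\sqrt2)$ and $R\le\{1+o(1)\}d^2k^3/12$.

(b) For each $a>1/2$ there is an $h>0$ such that counting measure on $(h\mathbf Z)^k$ has $\mathrm{err}\le a$ and $R=O(k)$.

*Proof.* (a) Here $\rho(c)=d^2c/4+2\log k$. If $|x_i-x_j|\le d$, the right-hand side of inequality (1) is at least $4\log k$, so $W(s)\le\{W(s')+W(s'')\}/(2k^2)$. Summing over partitions that separate $i$ and $j$ gives $1-T_{ij}\le T_{ij}/k$. There are at most $k^k$ partitions, and $1\le w(s)\le w(k)$. Lemma 1(b) therefore gives $\|m(x)-x\|^2\le d^2k^3/12+O(k^2\log k)$. Finally, $R^{1/2}\le k^{1/2}+\sup_x\|m(x)-x\|$.

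(b) The posterior is a product measure. Since $m_i(x)-x_i$ is a continuous periodic function of $x_i$, we have $R=O(k)$. Cut the line at the midpoints between lattice points. If $x_1$ and $x_2$ are in the same cell and at least $h^{-1/2}$ from its ends, then $T_{12}\to1$ uniformly as $h\to\infty$. When $\theta_1=\theta_2$, the complementary event has probability at most $1/2+o(1)$, uniformly in the common mean. □

The cubic weight in part (a) imitates the fusion rule of convex clustering (Hocking *et al.*, 2011), under which two clusters merge at a distance proportional to their combined size.

### 2.2. A stable configuration

The lattice prior suggests why a lower bound should hold. If many means are spread along a long interval, an accurate posterior must put a cluster boundary somewhere. Two identical treatments placed on the boundary fall on opposite sides half of the time. The difficulty is that, for a general prior, the boundary may move with the noise. We construct a configuration in which it does not.

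Let $R^\circ\le R$ be the maximum risk over the cube $[-k^2,k^2]^k$, and put $D=k+(2R^\circ)^{1/2}$.

**Lemma 2.**

(a) Let $\vartheta^{ij}$ be $\vartheta$ with coordinates $i$ and $j$ exchanged. For measurable $f\ge0$,

$$E\{f(\vartheta)\mid x\}=E\{f(\vartheta^{ij})\,e^{(x_j-x_i)(\vartheta_i-\vartheta_j)}\mid x\}.\tag{2}$$

Consequently $x_i\le x_j$ implies $m_i(x)\le m_j(x)$, and

$$P\{(x_j-x_i)(\vartheta_i-\vartheta_j)>u\mid x\}\le e^{-u}.\tag{3}$$

(b) If $\|x\|_\infty\le k^2-k$, then $\|m(x)-x\|\le D$.

*Proof.* Equation (2) is a change of variables. Take $f=1$ and apply Jensen's and Markov's inequalities for the two consequences, using symmetry when $x_i=x_j$.

For part (b), let $u$ be a unit vector and $\theta=x+ku$. Convexity gives $\langle m(\theta+Z)-m(x),ku+Z\rangle\ge0$. Taking expectations,

$$k\langle m(x)-\theta,u\rangle\le E\langle m(\theta+Z)-\theta,ku+Z\rangle\le\{R^\circ(k^2+k)\}^{1/2}.$$

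Thus $\langle m(x)-x,u\rangle\le D$. □

From now on $\ell=\log k$ and $k$ is large. We write $U\preceq V$ if $U\le\ell^cV$ for an absolute constant $c$. A constant $p>12$ will be chosen in lemma 3, and the exponents hidden in $\preceq$ do not depend on it. For the rest of Section 2 we assume that

$$R^\circ\le k^3/\ell^{3p+3}.\tag{4}$$

Let $G$ be the power of 2 with $\ell^p\le k/G<2\ell^p$. Put $n=\lfloor k/G\rfloor-2$ and $L=G/\ell$. Then $D^2=o(GL^2)$.

Form $G$ *groups* of $n$ treatments, with reference positions $\gamma^0_g=g/\ell$. Between $2G$ and $3G$ treatments remain, and we call them *anchors*. Their reference vector $v^0$ has every coordinate equal to $-2L$ or $3L$, with at least $G$ at each value.

Describe a point of $\mathbf R^k$ as $x(\gamma,z,v)$, where $\gamma$ lists the group means, $z$ the within-group residuals and $v$ the anchors. Call the point *admissible* if

$$\|\gamma-\gamma^0\|_\infty\le1,\qquad\|z\|_\infty\le\ell,\qquad\|v-v^0\|\le2D.$$

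At an admissible point, lemma 2(b) and $D^2=o(GL^2)$ provide an anchor on each side with $|v_i-v_i^0|\le L/2$ and $|m_i-v_i|\le L/2$. By monotonicity, $-3L\le m_i\le4L$ for every treatment in a group.

Now divide the groups in any way into blocks of consecutive groups. A real number lies between the extreme coordinates of at most $O(\ell^2)$ blocks. Since $m_i$ is a non-decreasing function of $x_i$ across treatments, it follows that

$$\sum_{\text{blocks}}(\text{range of the }m_i\text{ in the block})\preceq L.\tag{5}$$

Write $\bar\vartheta_g$ for the mean of the posterior draw over group $g$.

**Lemma 3.** If $p$ is a sufficiently large absolute constant, there are a vector $\theta$, non-random numbers $b_1,\ldots,b_G$ and an event $\Omega$ with $P_\theta(\Omega)\to1$ that have the following properties.

(a) On group $g$, $\theta$ has the constant value $\gamma_g^*=g/\ell+O(1/\ell)$. Also $n\sum_g(b_g-\gamma_g^*)^2\le D^2$.

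(b) On $\Omega$, $X$ is admissible, and in each group the empirical distribution function of the $Z_i$ is uniformly within $(\ell/n)^{1/2}$ of $\Phi$.

(c) Put $\delta_g=|(\bar\vartheta_{g+1}-\bar\vartheta_g)-(b_{g+1}-b_g)|$. On $\Omega$, $E(\sum_g\delta_g\mid X)\le L/\ell$.

The proof selects a point by penalized maximization, in the spirit of Borwein and Preiss (1987). It then passes from control of a convex function to concentration of the associated statistic, a device familiar from Ghirlanda and Guerra (1998).

*Proof.* Use the Haar basis $\{h_I\}$ of $\mathbf R^G$. For a dyadic interval $I$ of at least two groups, $h_I$ is $-1$ on the left half, $1$ on the right half and 0 elsewhere. The constant vector 1 is included as a further element, with $|I|=G$. The coefficients of a vector $\zeta$ are $\zeta_I=\langle\zeta,h_I\rangle/|I|$.

Let $\bar Z$ list the group means of $Z$. Let $\Omega$ be the event that $\|Z\|_\infty\le2\sqrt\ell$, that $|\bar Z_I|\le2\{\ell/(n|I|)\}^{1/2}$ for every $I$, and that the distribution function bound in part (b) holds. Normal tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality give $P(\Omega)\to1$.

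*Step 1: replacing the residuals.* Let $z$ be the residuals of $Z$, sorted within groups. Fix $q$ to be the value of $z$ at some one outcome in $\Omega$. For every outcome in $\Omega$, integrating the difference of the two empirical distribution functions shows that $\sum|z_i-q_i|\preceq\sqrt n$ within each group. Also $\sum(z_i-q_i)=0$ within each group. Integrate $m$ along the segment from $q$ to $z$, and apply inequality (5) with single groups as blocks. For admissible arguments this gives

$$|\psi\{x(\gamma,z,v)\}-\psi\{x(\gamma,q,v)\}|\preceq L\sqrt n.\tag{6}$$

*Step 2: choosing the means.* Put $K=\ell^3$ and $\Psi(\xi,v)=\psi\{x(\gamma^0+\sum_I\xi_Ih_I,q,v)\}$. Let $(\xi^*,v^*)$ maximize

$$\Psi(\xi,v)-\sum_I\cosh(K\xi_I)-\tfrac12\|v\|^2-\tfrac12\|v-v^0\|^2$$

over $|\xi_I|\le4\ell/K$ and $\|v-v^0\|\le2D$. In this set the group means are within $O(1/\ell)$ of $\gamma^0$, so all its points are admissible.

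The derivatives $F_I=\partial\Psi/\partial\xi_I$ at the maximizer satisfy $|F_I|\le4kL\le k^2$. The first-order conditions, with lemma 2(b) for the anchors, therefore give $|\xi_I^*|\le3\ell/K$ and $\|v^*-v^0\|\le D$. The maximizer is thus interior, and $K\sinh(K\xi^*_I)=F_I$. Applying inequality (5) at each of the $O(\ell)$ dyadic scales, and $|m_i|\le4L$ to the constant vector, gives

$$\sum_I|F_I|/|I|\preceq nL.\tag{7}$$

Set $\gamma^*=\gamma^0+\sum_I\xi_I^*h_I$ and $\theta=x(\gamma^*,0,v^*)$. Let $b_g$ be the mean of $m\{x(\gamma^*,q,v^*)\}$ over group $g$. Part (a) follows from lemma 2(b). On $\Omega$ the anchor noise $\eta$ has $\|\eta\|^2\le12G\ell\le D^2$, and $\|\bar Z\|_\infty=o(1)$. Part (b) follows.

*Step 3: concentration.* Suppose that $|\zeta_I|\le1/K$ for all $I$. Convexity gives the first inequality below. Maximality and Taylor's theorem for the penalty give the second:

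$$0\le\Psi\{(\xi_I^*+\zeta_I)_I,v^*+\eta\}-\Psi(\xi^*,v^*)-n\langle b,\zeta\rangle-\langle\nabla_v\Psi(\xi^*,v^*),\eta\rangle\le2\sum_I(K^2+K|F_I|)\zeta_I^2+\|\eta\|^2.\tag{8}$$

Let $\tau=n^{-1/4}$ and $u=\sum_{g<G}\epsilon_g(e_{g+1}-e_g)$, where the $e_g$ are coordinate vectors and the $\epsilon_g$ are arbitrary signs. Sums of $u$ over intervals telescope, so $|u_I|\le4/|I|$. On $\Omega$, both $\zeta=\bar Z$ and $\zeta=\bar Z+\tau u$ therefore satisfy $|\zeta_I|\le5\tau|I|^{-1/2}\le1/K$. By inequality (7), the right-hand side of inequality (8) is then $\preceq L\sqrt n$.

Subtract these two instances of inequality (8), and use inequality (6) and the symmetry of $\psi$. Extending $u$ to be constant on groups and 0 on anchors, we obtain

$$\log E[\exp\{\tau n\langle\bar\vartheta-b,u\rangle\}\mid X]=\psi(X+\tau u)-\psi(X)-\tau n\langle b,u\rangle\preceq L\sqrt n.$$

The maximum of $\langle\bar\vartheta-b,u\rangle$ over the $2^{G-1}$ choices of signs is $\sum_g\delta_g$. Jensen's inequality now gives

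$$E\Big(\sum_g\delta_g\Bigm|X\Big)\preceq(G+L\sqrt n)/(\tau n)\preceq Ln^{-1/4}.$$

Since $n$ is of order $\ell^p$, part (c) holds once $p$ is large enough. □

### 2.3. The lower bound

Fix $p$ as in lemma 3 and put $C_0=3p+3$. We show that, near a suitable location, the posterior behaves like one arising from independent draws from a fixed measure. Approximations of this kind are familiar for oracle rules in the compound decision problem (Greenshtein and Ritov, 2009). Here lemma 3 is what makes the measure non-random.

**Theorem 3.** Let $k\to\infty$, possibly along a subsequence, and let the priors $\Pi_k$ satisfy $R^\circ(\Pi_k)\le k^3/(\log k)^{C_0}$. Then $\liminf\mathrm{err}(\Pi_k)>0$ for every $\lambda\in(0,1)$. If $\lambda\ge1/2$, then $\liminf\mathrm{err}(\Pi_k)\ge1/2$.

*Proof.* Pass to a subsequence along which the lower limit is attained. Take $\theta$ from lemma 3 and use the joint law of $(X,\vartheta)$. Write $g(y)=\lceil y\ell\rceil$ for the group at position $y$.

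*Step 1: choosing a location.* On $\Omega$, for each integer $1\le r\le L/2$, some treatment $j(r)$ in a group has $X_{j(r)}\in[2r,2r+1]$. Choose it as a function of $X$. By inequality (3),

$$E(|\vartheta_{j(r+1)}-\vartheta_{j(r)}|\mid X)\le m_{j(r+1)}-m_{j(r)}+2.$$

For $1\le r\le L/2-1$, define

$$Q_r=1+|\vartheta_{j(r+1)}-\vartheta_{j(r)}|+\ell\sum_{g(2r)\le g<g(2r+2)}\delta_g,\qquad H_r=\sum_{r'}e^{-|r-r'|}Q_{r'}.$$

Telescoping and lemma 3(c) give $\sum_rE(H_r1_\Omega)=O(L)$.

By lemma 3(a), only $o(L)$ groups have $|b_g-\gamma^*_g|>L/10$. We can therefore choose $2r_1\in[L/8,L/4]$ and $2r_2\in[3L/4,7L/8]$ with $b_{g(2r_2)}-b_{g(2r_1)}\ge L/4$. Hence, for an absolute constant $c>0$, some $r_0\in[r_1,r_2)$ satisfies

$$S:=b_{g(2r_0+2)}-b_{g(2r_0)}\ge cE(H_{r_0}1_\Omega)\ge cP(\Omega).$$

Both $r_0$ and $S$ are non-random. Put

$$x_i=X_i-2r_0,\qquad t_i=(\vartheta_i-\vartheta_{j(r_0)})/S,\qquad H=H_{r_0}/S,$$

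so that $E(H1_\Omega)\le1/c$.

If $2r\le X_i<2r+2$, inequality (3) shows that $Y_i=(\vartheta_i-\vartheta_{j(r+2)})_++(\vartheta_{j(r-1)}-\vartheta_i)_+$ has $E(Y_i^2\mid X)\le8$. On $\Omega$, for $|x_i|\le L/10$ and an absolute constant $C$,

$$|t_i|\le CHe^{|x_i|}+Y_i/S.\tag{9}$$

*Step 2: passing to a limit.* For rational $y$, let $\mu_y^{(k)}$ be the empirical distribution of $(x_i,t_i)$ in group $g(2r_0+y)$. By inequality (9), its second moments are bounded in probability. Along a further subsequence, $S\to S_\infty\in(0,\infty]$ and the $\mu_y^{(k)}$ converge jointly in distribution, together with their means, to random probability measures $\mu_y$. The first marginal of $\mu_y$ is $N(y,1)$.

The difference $\int t\,\mathrm d\mu_y^{(k)}-\int t\,\mathrm d\mu_0^{(k)}$ is within $O(He^{|y|}/\ell)$ of $(b_{g(2r_0+y)}-b_{g(2r_0)})/S$. Therefore

$$\int t\,\mathrm d\mu_y-\int t\,\mathrm d\mu_0\ \text{ is non-random, and equals 1 when }y=2.\tag{10}$$

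*Step 3: identifying the limit.* We claim that $\mu_y(\mathrm dx,\mathrm dt)=\phi(x-y)\,\mathrm dx\,\pi_x(\mathrm dt)$, where the kernel $\pi$ does not depend on $y$.

Suppose first that $S_\infty=\infty$. By inequality (3), $\mu_y\otimes\mu_{y'}$ almost surely gives no mass to the open set $\{(x-x')(t-t')<0\}$. All the supports thus lie in one monotone set. The claim holds with $\pi_x$ a point mass whose location is non-decreasing in $x$.

Suppose next that $S_\infty<\infty$. Let $f$ be continuous with compact support, and let $F$ be a bounded function of $(\mu_y^{(k)},\mu_0^{(k)})$ that is Lipschitz for the bounded Lipschitz metric. Apply equation (2) to $Ff(x_i,t_i,x_j,t_j)$, and average over $i$ and $j$ in the two groups, omitting $j(r_0)$. An exchange alters $F$ by $O(1/n)$. Since $F$ is arbitrary, the limit satisfies, almost surely,

$$\iint f(x,t,x',t')\,\mathrm d\mu_y\,\mathrm d\mu_0=\iint f(x,t',x',t)\,e^{S_\infty(x'-x)(t-t')}\,\mathrm d\mu_y\,\mathrm d\mu_0.$$

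Put $\tilde\mu_y=e^{-S_\infty xt}\mu_y$. Using a countable determining family of functions $f$, we obtain, for bounded Borel sets,

$$\tilde\mu_y(A\times B)\,\tilde\mu_0(A'\times B')=\tilde\mu_y(A\times B')\,\tilde\mu_0(A'\times B).$$

Each $\tilde\mu_y$ is therefore a product measure, with a common second factor $\nu$. The claim holds with $\pi_x(\mathrm dt)\propto e^{S_\infty xt}\nu(\mathrm dt)$. The normalizing constant is finite for almost every $x$, and so for every $x$ by convexity.

In both cases, translate $t$ so that $\int t\,\mathrm d\mu_0=0$, and let $\beta(x)$ be the mean of $\pi_x$. By statement (10), $\int\beta(x)\phi(x-y)\,\mathrm dx$ is non-random at all rational $y$. Uniqueness of Laplace transforms shows that $\beta$ is non-random up to null sets, and it is not constant. When $S_\infty<\infty$, $S_\infty\beta$ is the derivative of $\log\int e^{S_\infty xt}\nu(\mathrm dt)$, which determines $\nu$ up to a multiple. In both cases, then, $\pi$ is non-random.

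*Step 4: finding a boundary.* Let $T^*(x,x')=(\pi_x\otimes\pi_{x'})\{t=t'\}$. If $S_\infty=\infty$, let $y^*$ be a point of increase of $\beta$. Then $T^*(x,x')=0$ for $x<y^*<x'$.

If $S_\infty<\infty$, the measure $\nu$ is not a point mass. Choose $t_0$ so that $\nu$ charges both $(-\infty,t_0]$ and $(t_0,\infty)$. The function $P(x)=\pi_x\{t>t_0\}$ increases continuously and strictly from 0 to 1. Define $y^*$ by $P(y^*)=1/2$. For $x<y^*<x'$,

$$T^*(x,x')\le P(x)P(x')+\{1-P(x)\}\{1-P(x')\}<1/2.$$

The middle expression is continuous, and it tends to 0 as $x\to-\infty$ and $x'\to\infty$.

Take non-degenerate compact intervals $J<y^*<J'$ such that $T^*\le\lambda'<\lambda$ on $J\times J'$, with $\lambda'=0$ if $S_\infty=\infty$. Such intervals exist for every $\lambda$. If $\lambda\ge1/2$, all compact intervals on the two sides of $y^*$ qualify.

*Step 5: counting errors.* Fix a rational $y$. Consider the pairs in group $g(2r_0+y)$ with $(x_i,x_j)\in J\times J'$. The set $\{t=t'\}$ is closed, so the proportion of these pairs that are tied in $\vartheta$ is at most $\lambda'+o_P(1)$. Taking expectations given $X$, the average of their $T_{ij}(X)$ is at most $\lambda'+o_P(1)$. If $S_\infty=\infty$, Markov's inequality shows that all but a vanishing proportion are declared different.

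If $S_\infty<\infty$, divide $J\times J'$ into rectangles with sides at most $\varepsilon$. The same bound on the average holds in each rectangle. When $|x_i-x_{i'}|\le\varepsilon$, equation (2) gives

$$|T_{ij}-T_{i'j}|\le E[\{1-e^{S(x_{i'}-x_i)(t_i-t_{i'})}\}_+\mid X]\le\varepsilon S\,E(|t_i-t_{i'}|\mid X).$$

By inequality (9), the oscillation of $T_{ij}$ over any rectangle is at most $\varepsilon$ times a tight random variable that does not depend on $\varepsilon$. Hence $\max T_{ij}\le\lambda'+o_P(1)$, and again the pairs are declared different.

All treatments in the group have the same true mean. The expected proportion of its pairs that are declared different is therefore at most $\mathrm{err}(\Pi_k)$, and so

$$\lim\mathrm{err}(\Pi_k)\ge2\int_J\phi(x-y)\,\mathrm dx\int_{J'}\phi(x-y)\,\mathrm dx>0.$$

If $\lambda\ge1/2$, let $J$ and $J'$ increase to the two half-lines and let $y\to y^*$. □

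## 3. Calibration of the local mass

The known variance LIMDIR model is the case $w(c)=M\,\Gamma(c)(2\pi/c)^{1/2}$ of Section 2.1; see equation (9) of Bush *et al.* (2010). Put $\Lambda=-\log\{M\sqrt{(2\pi)}\}$, and let $M$ depend on $k$. For small $M$ the posterior resembles a penalized least squares clustering, as in Kulis and Jordan (2012).

**Theorem 4.** Fix $\lambda\in(0,1)$ and suppose that $\Lambda/k^3\to\kappa\in(0,\infty]$. Then the LIMDIR rule satisfies

$$\mathrm{err}\to2\,\Phi\{-\sqrt{(2\kappa)}\}^2.$$

If $\kappa$ is finite, $R$ is of order $k^4$. If instead $\limsup\Lambda/k^3\le0$ and $\lambda\ge1/2$, then $\liminf\mathrm{err}\ge1/2$.

*Proof.* The upper bound on the error rate is proved in Appendix A. We prove the lower bound assuming only that $\Lambda\ge k^{3/2}$ and $\Lambda/k^3\to\kappa\in[0,\infty)$. Sending one mean to infinity removes that treatment from the analysis of the others, so we may take $k=2N+2$.

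Fix $\varepsilon>0$. Set $\theta_1=\theta_2=0$ and put $N$ means at each of $\pm d/2$, where $Nd^2/4=(1+\varepsilon)\Lambda$. Then $k^{1/4}\le d=O(k)$. We may assume that $\|Z\|_\infty\le\ell$. Uniformly in $s$,

$$\log W(s)=-\Lambda\times(\text{number of clusters})-\mathrm{SSE}(s)/2+O(k\ell).$$

This equals $-\{2+\varepsilon+o(1)\}\Lambda$ for one cluster, and it is at most $-\{3+o(1)\}\Lambda$ for three or more. It equals $-\{2+o(1)\}\Lambda$ for the four two-cluster partitions that keep the outer groups intact and apart.

There are only $e^{o(\Lambda)}$ partitions, so the posterior concentrates on those with two clusters and $\mathrm{SSE}=o(kd^2)$. Their cluster means are $\pm d/2+o(d)$ and their sizes are $k/2+o(k)$. Moving a misplaced outer treatment multiplies the weight by $\exp\{d^2/2+o(d^2)\}$, and for each treatment this move is injective. Hence only the four partitions just mentioned matter.

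Their prior weights have bounded ratios. Up to a common term and an error $o_P(d)$, their sums of squares are

$$\pm d(X_1-X_2)-d^2/(2N)\quad\text{(pair split)},\qquad\pm d(X_1+X_2)-d^2/N\quad\text{(pair tied)}.$$

A split partition dominates when one of $X_1$ and $X_2$ is below $-d/(4N)$ and the other is above $d/(4N)$, each by a fixed margin. Since $d/(4N)\to\sqrt{\{2(1+\varepsilon)\kappa\}}$, letting $\varepsilon\to0$ gives $\liminf\mathrm{err}\ge2\Phi\{-\sqrt{(2\kappa)}\}^2$.

Next, $\sum_sw(s)\le\prod_{i=0}^{k-1}(e^{-\Lambda}+i)$, by the normalization of the Dirichlet process partition probabilities. Lemma 1(b) gives $\|m(x)-x\|^2\le2k\log(1+ke^\Lambda)$. Thus $R=O(k^{5/2})$ when $\Lambda\le k^{3/2}$, and theorem 3 applies. Together with the case $\kappa=0$ above, this proves the last assertion.

For $0<\kappa<\infty$, the same bound gives $R=O(k^4)$. Conversely, arrange the means in widely separated pairs whose members differ by $\sqrt\Lambda$. Each pair is merged with posterior probability tending to 1, and so contributes at least $\{1/2+o(1)\}\Lambda$ to the risk. □

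For $\lambda\ge1/2$ and $0<a<1/2$, it follows that the worst-case pairwise error rate tends to $a$ if and only if

$$\log(1/M)\sim\tfrac12\big[\Phi^{-1}\{\sqrt{(a/2)}\}\big]^2k^3.$$

For $a=0.05$ the coefficient of $k^3$ is $0.502\ldots$. A local mass calibrated on two treatments does not depend on $k$. Its worst-case rate is therefore asymptotically at least 1/2, whatever the nominal level.

## 4. Conclusions

With a known common variance and a cut-off of at least 1/2, a calibration on two treatments does not give a uniform error guarantee for many treatments. Changing the exchangeable prior cannot repair this at moderate cost. Every level below 1/2 forces a maximum risk of nearly $k^3$, so that the root-mean-square error per treatment is nearly $k$ standard errors. Within the LIMDIR family the risk is at least of order $k^4$. An analyst who needs the guarantee should therefore test and estimate by separate procedures.

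These are asymptotic, worst-case statements, and they do not conflict with good performance on particular data. We have not removed the logarithmic factor in theorem 1 or treated an unknown variance. For $\lambda<1/2$, theorem 3 shows that the error rate stays away from 0, but we have not found the critical level.

## Appendix A

We prove the upper bound on the error rate in theorem 4. Put $\omega=\sqrt{(2\kappa)}$. For large $k$, the LIMDIR weights have $\rho(c)\ge0$ for every $c\ge1$.

*Step 1: regular partitions.* Call $s$ *regular* for $x$ if the following conditions hold for all pairs of clusters, labelled so that $\Delta=\bar x_B-\bar x_A\ge0$:

(i) $n_An_B\Delta^2/(n_A+n_B)\ge2\Lambda-k^2$;

(ii) $x_j-x_i\ge\Delta/(n_A+n_B)-k^{-1/2}$ for all $i\in A$ and $j\in B$.

We also require that

(iii) every observation is within $2\sqrt\Lambda$ of its fitted value.

If condition (i) or (iii) fails, merging two clusters or splitting off one observation multiplies the weight by at least $\exp\{k^2/2-O(k\ell)\}$. There are at most $k^k$ partitions, so these failures have negligible posterior probability.

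Condition (i) implies that $\Delta\ge\{1-o(1)\}(8\Lambda/k)^{1/2}$. By lemma 1(a), summed over $i$ and $j$, the partitions that satisfy (i) but not (ii) have probability at most $k^3e^{-c\sqrt k}$ for some $c>0$.

Thus, uniformly in $x$, the posterior concentrates on regular partitions. Their clusters are intervals of the data, separated by empty gaps of length at least $\{1-o(1)\}(8\Lambda/k^3)^{1/2}$. (Rajkowski (2019) proved a related convexity property for the modal partition under a proper base measure.) If $\kappa=\infty$, the gaps diverge and $\mathrm{err}\to0$. Assume from now on that $\kappa<\infty$, so that the gaps are at least $2\omega-o(1)$.

By translation invariance take $\theta_1=\theta_2=0$. Fix $H>0$ and consider $-H\le x_1<x_2\le H$. Constants may depend on $H$ and $\kappa$, but not on the other means. If a regular partition has $1\in A$ and $2\in B\ne A$, conditions (i) and (ii) give, for some $c>0$,

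$$\{2\omega-o(1)\}k\le\Delta\le(2H+1)k,\qquad n_A,n_B\ge4ck,\qquad|\bar x_A|,|\bar x_B|=O(k).\tag{11}$$

*Step 2: fixed sets inside $A$ and $B$.* Assume that $\|Z\|_\infty\le\ell$. Divide the line into cells of length $\omega/2$. Only $O(k\ell)$ cells are within $\ell$ of a mean. For such a cell $I$, put $p_i=P(X_i\in I)$ for $i\ge3$.

If $\sum p_i>3\ell$, the cell contains none of $X_3,\ldots,X_k$ with probability at most $k^{-3}$. Otherwise, only $O(\ell)$ means lie within $2H$ of $I$. Moreover, $\theta_i$ and $X_i$ lie on opposite sides of the midpoint of $I$ with probability $O(p_i)$, because the normal hazard rate is increasing. By Chernoff's bound, at most $\ell^2$ treatments cross in this way, except with probability $k^{-3}$. With probability tending to 1, both counting bounds therefore hold for every empty cell.

The cluster $A$ is bounded on the right by an empty cell in $[-H,H]$, and on the left by another empty cell. It thus differs by $O(\ell^2)$ treatments from a set $\{i\ge3:y<\theta_i\le0\}$. The corresponding statement holds for $B$.

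Among treatments $3,\ldots,k$, let $U$ consist of the $\lfloor ck\rfloor$ with the largest non-positive means, and $V$ of the $\lfloor ck\rfloor$ with the smallest positive means. If there are too few, no partition satisfying (11) exists on our event. Otherwise $|U\setminus A|$ and $|V\setminus B|$ are $O(\ell^2)$.

At least $ck$ members of $A$ have means no greater than any mean in $U$. Since $\bar x_A=O(k)$ and all observations in $A$ are at most $H$, the means in $U$ are $O(k)$. By condition (iii), the average fitted value over $U$ is then $\bar x_A+o(k)$. Likewise the average over $V$ is $\bar x_B+o(k)$.

*Step 3: the other observations determine the two centres.* Fix $0<\varepsilon<\omega/2$. Consider pairs $(\alpha,\beta)$ of multiples of $\varepsilon k$ that are $O(k)$ and satisfy $\beta-\alpha\ge(2\omega-2\varepsilon)k$. Their number is bounded in $k$.

Let $\mathcal C_{\alpha\beta}$ contain the partitions that put 1 and 2 in distinct clusters of size at least $ck$ and that have two further properties when fitted values are computed from $\theta$:

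- the fitted value of treatment 1 and the average over $U$ are within $\varepsilon k$ of $\alpha$;
- the fitted value of treatment 2 and the average over $V$ are within $\varepsilon k$ of $\beta$.

These classes are non-random. Fitted values computed from the data differ by at most $\ell$, so the classes cover the partitions of step 2.

The gradient of $\|x\|^2/2+\log W(s)$ is the vector of fitted values. Take two non-empty classes with $|\alpha-\alpha'|\ge3\varepsilon k$, and consider the log-ratio of their total weights at $x_1=x_2=0$. Throughout $\|x-\theta\|_\infty\le\ell$, its derivative along the indicator vector of $U$ has constant sign and magnitude at least $|U|\varepsilon k/2$. The mean of $Z$ over $U$ has density $O(\sqrt k)$ and is independent of the orthogonal component of $Z$. Hence the log-ratio exceeds $k^{5/4}$ in absolute value with probability tending to 1. The set $V$ deals in the same way with $|\beta-\beta'|\ge3\varepsilon k$.

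Moving $(x_1,x_2)$ within $[-H,H]^2$ changes each log-ratio by only $O(k)$. Let $(\alpha,\beta)$ index the heaviest class at $x_1=x_2=0$, and let $\mathcal C$ be the union of the classes whose indices are both within $3\varepsilon k$ of it. This set depends only on $X_3,\ldots,X_k$. With probability tending to 1, $\mathcal C$ has posterior probability at least $(1-\lambda)/2$ at every $-H\le x_1<x_2\le H$ for which $T_{12}<\lambda$.

*Step 4: the rejection region.* Let $Q$, $Q'$ and $Q''$ be $e^{\|x\|^2/2}$ times the sums over $s\in\mathcal C$ of $W(s)$, $W(s')$ and $W(s'')$, with $i=1$ and $j=2$ in lemma 1. Let $q$, $q'$ and $q''$ be their logarithms at $x_1=x_2=0$. Integrating the gradients gives, with errors $O(\varepsilon k)$,

$$\log Q\approx q+\alpha x_1+\beta x_2,\qquad\log Q'\approx q'+\beta(x_1+x_2),\qquad\log Q''\approx q''+\alpha(x_1+x_2).$$

Inequality (1) and the Cauchy–Schwarz inequality give

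$$q'+q''-2q\ge(\beta-\alpha)^2/k-O(\varepsilon k).$$

The moves are at most $k$ to one, so $T_{12}<\lambda$ implies that $Q'$ and $Q''$ are at most $2kQ/(1-\lambda)$. Put $y=(q''-q')/\{2(\beta-\alpha)\}$, which depends only on $X_3,\ldots,X_k$. Combining the last two displays, rejection forces

$$x_1\le y-\omega+O(\varepsilon),\qquad x_2\ge y+\omega-O(\varepsilon).$$

By log-concavity of $\Phi$, this event has conditional probability at most $\Phi\{-\omega+O(\varepsilon)\}^2$. The case $x_2<x_1$ is symmetric. Hence

$$\limsup\mathrm{err}\le2\Phi\{-\omega+O(\varepsilon)\}^2+4\Phi(-H).$$

Let $\varepsilon\to0$ and then $H\to\infty$. □
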